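# Equilibrium Selection by Softmax Policy Gradient: The Case of Small Reward Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several agents run policy gradient (PG) in a game with many equilibria, the outcome is random, and little is known about its distribution. We determine this distribution for independent Softmax PG with bandit feedback and *arbitrary* constant learning rates, as the scale $\varepsilon$ of the reward gaps tends to zero. For every finite game, the play at round $e^{s/\varepsilon}$ converges to an explicit time-inhomogeneous Markov chain, an annealed version of the chain behind $\alpha$-Rank. In games without ties, we further prove that the probability of converging to a given sink equilibrium tends to the corresponding absorption probability of this chain. This selection law does not depend on the initialization and can be computed from a linear differential equation.

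**Keywords:** Softmax Policy Gradient, Learning in Games, Equilibrium Selection, Sink Equilibria, Bandit Feedback

## 1 Introduction

A simple approach to multi-agent reinforcement learning is to let each agent run a PG method (Williams, 1992) on its own rewards. For a single agent facing a bandit, the outcome is understood. Softmax PG finds the best action for any constant learning rate (Mei et al., 2024), and it still does so with linear features that suitably respect the ordering of the rewards (Lin et al., 2025). A game, however, can have many stable outcomes. Predicting which one is learned is the *equilibrium selection* problem.

Classical answers add rare mistakes to best-response play and identify the stochastically stable states (Kandori et al., 1993; Young, 1993). For gradient-like dynamics, basins of attraction have been computed in special games (Panageas and Piliouras, 2016). Papadimitriou and Piliouras (2019) proposed a general formulation: determine the map from a prior over initial strategies to the distribution of long-run outcomes. As outcomes they suggested the *sink equilibria* of Goemans et al. (2005). As a surrogate for learning they suggested the *Conley–Markov chain*, which takes each improving deviation with probability proportional to its gain. The $\alpha$-Rank method (Omidshafiei et al., 2019) builds on this proposal.

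Connecting this program to learning algorithms has proved difficult. Sink equilibria need not match the attractors of the replicator dynamics (Biggar and Papadimitriou, 2025), and preferences need not determine the outcome of regularized learning (Abbadi et al., 2026). Hakim et al. (2024) compute the limit distribution of a noisy replicator for priors on pure profiles, but resort to simulation for general priors. Martucci et al. (2026) study selection for a batched value-based learner, and Li et al. (2026) exhibit coordination traps for independent Softmax PG. To our knowledge, the following question has remained open:

> *In a general finite game, with what probability does independent Softmax PG select each equilibrium?*

We answer it in the limit of small reward gaps. Our starting point is the progress-versus-noise argument of Lin et al. (2025). They control both the drift and the variance of the logits by sums over pairs of actions with the same weights $\pi(b)\pi(c)$, and conclude that progress eventually beats noise at any learning rate. We observe that a function which *balances* progress against noise on each pair is nearly a martingale, whatever the weights are. This leads to the following contributions.

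**Contribution 1:** In Section 3, we introduce a Markov chain on pure profiles and show how to compute its absorption law. We solve it in closed form for symmetric $2\times2$ coordination games.

**Contribution 2:** In Section 4, we prove that Softmax PG converges to this chain on a logarithmic time scale. This holds for every finite game, every initialization and all constant learning rates.

**Contribution 3:** In Section 5, we exchange the small-gap and infinite-horizon limits. The absorption law of the chain is therefore the limiting distribution of the equilibrium that the algorithm actually selects.

## 2 Problem Formulation

There are $n$ players, and player $i$ has $K_i\ge2$ actions. Let $K=\max_iK_i$ and $\mathcal A=\prod_i[K_i]$, and let $u_i:\mathcal A\to\mathbb R$ be the payoffs, extended multilinearly to mixed profiles.

> **Algorithm 1 (Independent Softmax PG).** Player $i$ has initial logits $z_{i,1}\in\mathbb R^{K_i}$ and a learning rate $\eta_i>0$. In round $t$, she independently samples $A_{i,t}\sim\pi_{i,t}=\mathrm{softmax}(z_{i,t})$, observes only her reward $R_{i,t}\in[0,1]$, and sets
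> $$z_{i,t+1}=z_{i,t}+\eta_iR_{i,t}\,(e_{A_{i,t}}-\pi_{i,t}).$$

The update preserves the sum of each player's logits, and we take this sum to be zero. In particular, $\pi_{i,t}(b)\le e^{z_{i,t}(b)}$. Let $\pi_t$ be the product policy, $\mathcal F_t$ the history before round $t$, and $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$.

**Assumption 1 (Small Reward Gaps).** There are a law $\nu$ on $[0,1]^n$ and a constant $L$, neither depending on $\varepsilon$, and vectors $N_t\sim\nu$ independent of $(\mathcal F_t,A_t)$, such that $\sigma_i^2:=\mathbb EN_{i,t}^2>0$ and
$$\mathbb E[R_{i,t}-N_{i,t}\mid\mathcal F_t,A_t]=\varepsilon u_i(A_t),\qquad \mathbb E[\,|R_{i,t}-N_{i,t}|\mid\mathcal F_t,A_t]\le L\varepsilon .$$

Both Bernoulli and deterministic rewards with means $\frac12+\varepsilon u_i(a)$ satisfy this assumption. The game, learning rates and initialization stay fixed as $\varepsilon\to0$. The next assumption is needed only for infinite-horizon statements.

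**Assumption 2 (No Ties).** Every unilateral deviation changes the deviator's payoff.

The *preference graph* on $\mathcal A$ has an arc for each improving unilateral deviation. A *sink equilibrium* is a strongly connected component with no outgoing arc. The singleton sinks are the pure Nash equilibria.

**Notation.** The *effective payoffs* are
$$v_i=\frac{2u_i}{\eta_i\sigma_i^2}.$$
Let $V$ and $\Delta_{\min}$ be the largest and smallest values of $|v_i(b,a_{-i})-v_i(a)|$ over all unilateral deviations, and let $\Lambda=V+1$. We use the clock $s_t=\varepsilon\ln t$ and write $T(s)=\lceil e^{s/\varepsilon}\rceil$. The *leader* $\ell_{i,t}$ is player $i$'s most likely action, with ties broken by index. We set
$$q_{i,t}=1-\pi_{i,t}(\ell_{i,t}),\qquad y_{i,t}=\frac{1-q_{i,t}}{q_{i,t}},\qquad w_{i,t}(b)=\pi_{i,t}(b)(1-\pi_{i,t}(b)),$$
and $q_t=\sum_iq_{i,t}$, $\Gamma_t=1+\sum_{r<t}q_r$. Constants $C$, including those in $O(\cdot)$, may change between lines but never depend on $\varepsilon$ or $t$. All estimates are for sufficiently small $\varepsilon$.

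## 3 Limitations of Reward Ordering in Characterizing Selection

### 3.1 The Limiting Chain

For $s>0$, let $Q_s$ be the Markov generator on $\mathcal A$ whose only jumps are unilateral deviations, with rates
$$Q_s\big(a,(b,a_{-i})\big)=\frac1{K_i}\,\kappa_s\big(v_i(b,a_{-i})-v_i(a)\big),\qquad \kappa_s(\Delta)=\frac{\Delta}{1-e^{-s\Delta}},\tag{1}$$
where $\kappa_s(0)=1/s$. Let $P_{r,s}$ be the transition matrix from time $r$ to time $s$.

The function $\kappa_s$ comes from Kimura's (1962) fixation formula, and chains built from fixation probabilities describe populations with rare mutations (Fudenberg and Imhof, 2006). For equal $K_i$, $Q_s$ is, up to a scalar, the large-population limit of the $\alpha$-Rank generator, with $s$ equal to the population size times the ranking intensity. As $s\to\infty$, its jump chain tends to the Conley–Markov chain of the payoffs $v_i/K_i$. Algorithm 1 has neither populations nor mutations, and $s$ will measure training time.

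**Proposition 1.**

1. The limit $\mu_s=\lim_{r\downarrow0}P_{r,s}(a,\cdot)$ exists and does not depend on $a$.
2. Under Assumption 2, $\mu_\infty(S)=\lim_{s\to\infty}\mu_s(S)$ exists and is positive for each sink equilibrium $S$. These numbers sum to one.
3. They can be computed to accuracy $\delta$ with a number of operations polynomial in $|\mathcal A|$, $V/\Delta_{\min}$ and $1/\delta$.

We write $(X_s)_{s>0}$ for the chain with generator $Q_s$ and marginals $\mu_s$.

### 3.2 The Same Ordering Can Give Different Outcomes

**Proposition 2.** Consider a symmetric two-player game with two actions and $\eta_1\sigma_1^2=\eta_2\sigma_2^2$. Suppose that deviating from $(1,1)$ loses $d_1>0$ and deviating from $(2,2)$ loses $d_2>0$. Then
$$\mu_\infty(\{(1,1)\})=\frac{d_1}{d_1+d_2}.$$

Both propositions are proved in Appendix A.

**Example 1.** In a stag hunt, hunting the stag pays $4$ if the other player joins and $0$ otherwise. If the hare pays $3$, the stag equilibrium has probability $1/4$. If the hare pays $1$, it has probability $3/4$.

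These two games have the same preference graph. Stochastic stability assigns the stag probabilities $0$ and $1$. The Conley–Markov chain started from the uniform distribution assigns $3/8$ and $5/8$. The next two sections show that $1/4$ and $3/4$ are the correct limits for Softmax PG.

## 4 Law of Play: Logarithmic Time Scale

### 4.1 Progress and Noise

For functions of the scaled logits $\zeta=\varepsilon z$, let $D_{ibc}=\partial/\partial\zeta_i(b)-\partial/\partial\zeta_i(c)$. Let $\Delta_{ibc,t}=v_i(b,\pi_{-i,t})-v_i(c,\pi_{-i,t})\in[-V,V]$.

**Lemma 1.** Suppose Assumption 1 holds. Let $G$ be a smooth function whose second and third derivatives are bounded by $M$ within $\ell_\infty$-distance $\varepsilon\max_i\eta_i$ of $\varepsilon z_t$. Then
$$\mathbb E_tG(\varepsilon z_{t+1})-G(\varepsilon z_t)=\frac{\varepsilon^2}2\sum_i\eta_i^2\sigma_i^2\sum_{b<c}\pi_{i,t}(b)\pi_{i,t}(c)\Big[\underbrace{\Delta_{ibc,t}D_{ibc}G}_{\text{progress}}+\underbrace{D_{ibc}^2G}_{\text{noise}}\Big](\varepsilon z_t)+O(M\varepsilon^3q_t).$$
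If $G$ depends only on $\zeta_i(b)$, then $q_t$ may be replaced by $w_{i,t}(b)$.

The logits of player $i$ turn out to have an approximate floor at $-(\ln t)/K_i$. We define the *heights* above this floor by
$$x_{i,t}(b)=\varepsilon z_{i,t}(b)+s_t/K_i,\qquad\text{so that}\qquad\sum_bx_{i,t}(b)=s_t .$$

**Lemma 2.** Under Assumption 1, the following hold with $h_t=\varepsilon\ln(C_0\Gamma_t)$ for a constant $C_0\ge e$.

1. We have $x_{i,t}(b)\ge-h_t$. If $b\ne\ell_{i,t}$, then also $2x_{i,t}(b)\le\varepsilon\ln(t/y_{i,t})+Kh_t$.
2. For either sign, $U_t=e^{\pm\Lambda\varepsilon z_{i,t}(b)}$ satisfies $\mathbb E_tU_{t+1}-U_t\ge\varepsilon^2w_{i,t}(b)U_t/C$.
3. We have $|x_{i,t}(b)|\le C(1+s_t)$ and $\mathbb E\Gamma_t\le C\varepsilon^{-2}t^{C\varepsilon}$.

### 4.2 Warm-Up: Where the Rates Come From

The following heuristic explains (1). At a typical time, a player's leader has height $s$ and her other actions have height $0$. As $s$ grows by $ds$, the floor drops, and a rival action gains height $ds/K_i$. The rival and the leader then exchange height until one of them reaches the floor.

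If the rival has effective advantage $\Delta$ and height $\xi$, Lemma 1 suggests that its probability $g(\xi)$ of winning solves $g''+\Delta g'=0$. Hence
$$g(\xi)=\frac{1-e^{-\Delta\xi}}{1-e^{-\Delta s}},\qquad g'(0)=\kappa_s(\Delta),\qquad g'(s)=\kappa_s(-\Delta),\tag{2}$$
with $g(\xi)=\xi/s$ if $\Delta=0$. The switching rate should therefore be $g'(0)/K_i$. A proof must also handle contests among three or more actions, and simultaneous contests of different players.

### 4.3 Guarantee of Convergence in Distribution

**Theorem 1.** Under Assumption 1, consider Algorithm 1 in any finite game, with any initialization and any constant learning rates. For all $0<s^1<\dots<s^m$, as $\varepsilon\to0$,
$$\big(A_{T(s^1)},\dots,A_{T(s^m)}\big)\ \Longrightarrow\ \big(X_{s^1},\dots,X_{s^m}\big).$$

*Proof sketch.* By Lemma 2, the heights lie near a product of simplices whose vertices are the pure profiles. We take a solution of the backward equation of $X$ on the vertices and extend it along the edges using (2). Progress and noise then cancel on the edges. We add a penalty that vanishes to second order at the vertices and makes every bracket in Lemma 1 nonpositive. The result is an approximate supermartingale, and applying the construction to both signs of the solution identifies the transition probabilities. Appendix B gives the full proof. ∎

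## 5 Equilibrium Selection: Infinite Horizon

Theorem 1 covers bounded values of $s$. It leaves open whether, for a fixed $\varepsilon$, the players later leave a sink equilibrium. This is a real concern, because two simultaneous improving deviations can lead outside a sink. Such configurations underlie the counterexamples of Biggar and Papadimitriou (2025). We first rule them out.

Fix $\delta\in(0,1)$. Call player $i$ *committed* at round $t$ if $y_{i,t}\ge t^{1-\delta}$. Call round $t$ *regular* if $h_t\le\delta s_t$ and at most one player is uncommitted.

**Lemma 3.** Under Assumption 1, for each fixed $s>0$, the probability that all rounds $t\ge T(s)$ are regular tends to one as $\varepsilon\to0$.

**Theorem 2.** Under Assumptions 1 and 2, consider Algorithm 1 with any initialization and any constant learning rates. For every sink equilibrium $S$,
$$\lim_{\varepsilon\to0}\ \mathbb P\Big(\lim_{t\to\infty}\pi_t(S)=1\Big)=\mu_\infty(S).$$

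*Proof sketch.* In a regular round, an uncommitted player faces nearly pure opponents. Any action of hers that leads out of $S$ then has negative progress, so a small exponential of its logit is a supermartingale. We show that the probability of ever escaping after round $T(s)$ is at most $Ce^{-s/C}+o(1)$ as $\varepsilon\to0$. Theorem 1 gives the probability of being in $S$ at that round, and we let $s\to\infty$. Appendix C gives the full proofs of both results. ∎

**Remark.** By dominated convergence, Theorem 2 also holds for any fixed prior over fully mixed initial policies. For Softmax PG with small gaps, the prior-to-outcome map of Papadimitriou and Piliouras (2019) is therefore *constant* on such priors. Moreover, multiplying all learning rates by one factor only rescales $s$ in (1). Selection thus depends on the learning rates only through their ratios.

## 6 Conclusions and Future Work

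We determined the equilibrium selection law of independent Softmax PG in finite games without ties, in the limit of small reward gaps. The ordering of the payoffs determines the support of this law, and their magnitudes determine its weights. The analysis also derives an annealed $\alpha$-Rank chain from a standard learning algorithm.

The results are asymptotic. They give no formula for a fixed $\varepsilon$, and selection takes place over $e^{\Theta(1/\varepsilon)}$ rounds. The proofs also use nonnegative rewards and tabular policies. Learned baselines, function approximation and Markov games are natural next steps.

## References

- O. Abbadi, R. Laraki, P. Mertikopoulos. What preferences can—and cannot—predict in multi-agent online learning. arXiv:2608.13810, 2026.
- O. Biggar, C. Papadimitriou. Sink equilibria and the attractors of learning in games. arXiv:2502.07975, 2025.
- S. Ethier, T. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.
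- D. Fudenberg, L. Imhof. Imitation processes with small mutations. *Journal of Economic Theory*, 2006.
- M. Goemans, V. Mirrokni, A. Vetta. Sink equilibria and convergence. *FOCS*, 2005.
- R. Hakim, J. Milionis, C. Papadimitriou, G. Piliouras. Swim till you sink: Computing the limit of a game. arXiv:2408.11146, 2024.
- M. Kandori, G. Mailath, R. Rob. Learning, mutation, and long run equilibria in games. *Econometrica*, 1993.
- M. Kimura. On the probability of fixation of mutant genes in a population. *Genetics*, 1962.
- M. Li, W. Lai, H. Wang. Characterizing oblivious common-reward multi-player bandits. arXiv:2610.29673, 2026.
- M. Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits. arXiv:2505.03155, 2025.
- G. Martucci, J. Meylahn, G. Arslan, S. Yüksel. Soft decentralized expected SARSA: Equilibrium selection via gradual adaptation. arXiv:2611.33228, 2026.
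- J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.
- S. Omidshafiei et al. α-Rank: Multi-agent evaluation by evolution. *Scientific Reports*, 2019.
- I. Panageas, G. Piliouras. Average case performance of replicator dynamics in potential games via computing regions of attraction. *EC*, 2016.
- C. Papadimitriou, G. Piliouras. Game dynamics as the meaning of a game. *SIGecom Exchanges*, 2019.
- R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
- H. P. Young. The evolution of conventions. *Econometrica*, 1993.

## Appendix A Proofs of Section 3

**Proof of Proposition 1.** *Part 1.* For $s\le1/\Lambda$ and $|\Delta|\le V$, we have $1/(2s)\le\kappa_s(\Delta)\le2/s$. Thus all entries of $P_{s/2,s}$ are at least $1/C$, uniformly in such $s$. Each of these matrices contracts total variation by a fixed factor. As $r\downarrow0$, the convex hulls of the rows of $P_{r,s}$ are therefore nested, with diameters tending to zero.

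*Part 2.* On $[1,\infty)$, all rates are bounded and the improving rates are at least $\Delta_{\min}/K$. Hence $X$ almost surely lies in a sink at arbitrarily large times. The worsening rates are integrable on $[1,\infty)$. So there are almost surely finitely many worsening jumps after time $1$, and with positive probability there are none. Thus $X$ eventually stays in one sink. Each sink has positive probability because $\mu_1$ has full support.

*Part 3.* Rescale $s$ so that $V=1$. The uniform law $\mathsf u$ is invariant for the rates $1/(K_is)$, and $|\kappa_s(\Delta)-1/s|\le|\Delta|$. Therefore
$$\|\mu_s-\mathsf u\|_1\le\int_0^s\|\mathsf uQ_r\|_1\,dr\le2ns.$$
We also have $|\kappa_s(\Delta)-\Delta_+|\le\Delta_{\min}/(e^{s\Delta_{\min}}-1)$ for every deviation. At a cost of $O(\delta)$, we may thus start from $\mathsf u$ at time $\delta/n$ and use the constant rates $\Delta_+/K_i$ after time $\ln(2n/\delta)/\Delta_{\min}$.

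Between these times, $Q_s$ and its derivative are polynomially bounded. Small Euler steps are stochastic matrices, so their errors add and polynomially many steps suffice. The absorption probabilities for the constant rates solve a linear system. ∎

**Proof of Proposition 2.** Measure $d_1,d_2$ in effective payoffs, which preserves their ratio. Let $m_s=\mu_s(1,2)+\mu_s(2,1)$. The forward equation is
$$\partial_s\mu_s(k,k)=\tfrac12\kappa_s(d_k)\,m_s-\kappa_s(-d_k)\,\mu_s(k,k).$$
Hence $(1-e^{-sd_k})\mu_s(k,k)/d_k$ has derivative $m_s/2$ and vanishes as $s\downarrow0$. It is therefore the same function for $k=1$ and $k=2$. Let $s\to\infty$ and use Proposition 1. ∎

## Appendix B Proofs of Section 4

### B.1 Progress and Noise

**Proof of Lemma 1.** Drop the index $t$ and let $\xi_i=\eta_iR_i(e_{A_i}-\pi_i)$. As in Lin et al. (2025), we use the pairwise identity
$$H_i:=\mathrm{diag}(\pi_i)-\pi_i\pi_i^\top=\sum_{b<c}\pi_i(b)\pi_i(c)(e_b-e_c)(e_b-e_c)^\top .$$
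Assumption 1 gives $\mathbb E_t\xi_i=\varepsilon\eta_iH_iu_i(\cdot,\pi_{-i})$.

Since $\mathbb E_t\|e_{A_i}-\pi_i\|_\infty\le2q_i$, replacing $R$ by $N$ changes the second moments of $\xi$ by $O(\varepsilon q)$. After this replacement, $\mathbb E_t\xi_i\xi_j^\top$ equals $\eta_i^2\sigma_i^2H_i$ if $i=j$ and zero otherwise. The third absolute moments are $O(q)$. Taylor's formula now gives the claim. For a single coordinate, use $\mathbb E_t(\mathbf 1\{A_i=b\}-\pi_i(b))^2=w_i(b)$ in both error bounds. ∎

**Proof of Lemma 2.** *Part 1.* Fix a player, and write $k=K_i$ and $\lambda=1/(k-1)$. Her logits sum to zero, so
$$\pi(b)^{k-1}e^{-kz(b)}=\prod_{c\ne b}\pi(c)\le q_i^{k-2}.$$
In one round, $z(b)$ falls by at most $\eta_i\pi(b)$. Hence $e^{-k\lambda z(b)}$ grows by at most $C\pi(b)e^{-k\lambda z(b)}\le Cq_i^{1-\lambda}$. Summing and applying Hölder's inequality gives $e^{-k\lambda z_{i,t}(b)}\le Ct^\lambda\Gamma_t^{1-\lambda}$. Taking logarithms yields $x_{i,t}(b)\ge-h_t$.

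For $b\neq\ell=\ell_{i,t}$, this implies $x(\ell)+x(b)\le s_t+Kh_t$. Also, $x(\ell)-x(b)\ge\varepsilon\ln y_{i,t}$. Subtracting gives the upper bound.

*Part 2.* By Lemma 1, the drift is at least $\frac12\varepsilon^2\eta_i^2\sigma_i^2\,w_{i,t}(b)\,U_t\,(\Lambda^2-V\Lambda-O(\varepsilon))$, and $\Lambda^2-V\Lambda=\Lambda$.

*Part 3.* Since $\Gamma_t\le1+nt$ and the logits sum to zero, Part 1 gives $|z_{i,t}(b)|\le C\ln(2t)$. This bounds $x$ and gives $U_t\le Ct^{C\varepsilon}$. Now sum Part 2 over rounds, players, actions and both signs, using $q_{i,t}\le\sum_bw_{i,t}(b)$. ∎

### B.2 Supersolutions

We use the perturbed test function method (see Ethier and Kurtz, 1986) in a self-contained form. Fix a compact interval $I\subset(0,\infty)$. In this subsection, constants may depend on $I$ and on the test function. Set
$$\omega=\varepsilon\ln(1/\varepsilon),\qquad \mathcal X_s=\Big\{x\ge0:\ \sum_bx_i(b)=s\ \text{ for all } i\Big\}.$$
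The vertices of $\mathcal X_s$ are denoted $se_a$, for $a\in\mathcal A$.

Let $\tau_0$ be the first round with $\Gamma_t>\varepsilon^{-3}$. By Lemma 2, whenever $s_t\in I$, the vector $x_t$ is bounded and
$$\mathbb P(\tau_0\le t)\le C\varepsilon,\qquad \mathrm{dist}(x_t,\mathcal X_{s_t})\le C\omega\ \text{ on }\{t<\tau_0\}.\tag{3}$$

For $x\in\mathcal X_s$ and a triple $(i,b,c)$, we define the *admissible* slopes $\Delta$ as follows. If some $a_{-i}$ has $x_j(a_j)\ge2s/3$ for all $j\ne i$, then only $v_i(b,a_{-i})-v_i(c,a_{-i})$ is admissible. Otherwise, every $\Delta\in[-V,V]$ is admissible.

A smooth function $F(s,x)$, defined for $s>0$ and all real $x$, is a *supersolution* if
$$D_{ibc}^2F+\Delta D_{ibc}F\le0$$
for all $s\in I$, all $x\in\mathcal X_s$, all triples and all admissible $\Delta$. Here $D_{ibc}$ acts on $x$. The derivative of $F$ in $s$ at fixed logits is
$$\dot F=\partial_sF+\sum_i\frac1{K_i}\sum_b\partial_{ib}F,\qquad\text{where }\partial_{ib}=\partial/\partial x_i(b).$$

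**Lemma 4.** Let $F$ be a supersolution, let $t\le t'$ have $s_t,s_{t'}\in I$, and let $B\in\mathcal F_t$. Then
$$\mathbb E\Big[\mathbf 1_B\Big(F(s_{t'},x_{t'})-F(s_t,x_t)-\sum_{r=t}^{t'-1}\dot F(s_r,x_r)(s_{r+1}-s_r)\Big)\Big]\le C\omega .$$

*Proof.* Let $r<\tau_0$, and take $\bar x\in\mathcal X_{s_r}$ within $C\omega$ of $x_r$. If $\bar x_j(a_j)\ge2s_r/3$, the logit of $a_j$ exceeds player $j$'s other logits by at least $s_r/(4\varepsilon)$. Thus $\Delta_{ibc,r}$ is always within $C\omega$ of a slope admissible at $\bar x$. It follows that every bracket in Lemma 1 is at most $C\omega$.

Updating the logits at fixed $s$ therefore increases $F$ by at most $C\varepsilon^2\omega q_r$ in conditional expectation. Updating $s$ afterwards adds $(\dot F(s_r,x_r)+O(\varepsilon))(s_{r+1}-s_r)$. Sum over $t\le r<t'\wedge\tau_0$ and use $\mathbb E\Gamma_{t'}\le C\varepsilon^{-2}$. The stopped and unstopped expressions are both bounded, and by (3) they differ with probability at most $C\varepsilon$. ∎

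Let $\phi(\xi)=1-e^{-\Lambda\xi}$, so that $\phi''\pm\Delta\phi'\le0$ whenever $|\Delta|\le V$. Let $W$ be any sum of products of factors $\phi(x_i(b))$, where each product involves distinct coordinates. For $x\ge0$ and $|\Delta|\le V$,
$$D_{ibc}^2W+\Delta D_{ibc}W\le-2\,\partial_{ib}\partial_{ic}W\le0.\tag{4}$$
One such function is $\Phi_i=\sum_{b<c}\phi(x_i(b))\phi(x_i(c))$. Keeping only the terms that contain the largest coordinate shows that
$$\Phi_i(x)\ge\big(s-\max_bx_i(b)\big)/C\qquad\text{for }s\in I,\ x\in\mathcal X_s.\tag{5}$$

Define $\rho_t=\sum_i\sum_{b\ne\ell_{i,t}}|x_{i,t}(b)|$, and note that $\|x_t-s_te_{\ell_t}\|_1\le2\rho_t$.

**Lemma 5.** If $s_t\in I$, then $\mathbb E\rho_t\le C\omega$ and $\mathbb P(A_t\ne\ell_t)\le C\omega$.

*Proof.* Since $\mathbb E\Gamma_{t+1}\le C\varepsilon^{-2}$, some deterministic round $r\in[t/2,t]$ has $\mathbb E[rq_r]\le C\varepsilon^{-2}$. Part 1 of Lemma 2 and $1/y_{i,r}\le Kq_r$ give
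$$\rho_r\le C\varepsilon\ln(1+rq_r)+Ch_r.$$
By Jensen's inequality, $\mathbb E\rho_r\le C\omega$.

The function $\Phi=\sum_i\Phi_i$ vanishes at the vertices, so $\mathbb E\Phi(x_r)\le C\omega$. By (4), it is a supersolution on a slightly enlarged interval. Since $s_t-s_r\le\varepsilon\ln2$, Lemma 4 gives $\mathbb E\Phi(x_t)\le C\omega$. On $\{t<\tau_0\}$, (3) and (5) give $\rho_t\le C\Phi(x_t)+C\omega$. Together with (3), this proves the first claim.

If $\rho_t\le s_t/4$, then $q_t\le Ce^{-s_t/(2\varepsilon)}$. The second claim follows by Markov's inequality. ∎

**Lemma 6.** Let $f(s,a)$ be smooth in $s>0$. There is a supersolution $F$ such that, at every vertex,
$$F(s,se_a)=f(s,a),\qquad\dot F(s,se_a)=(\partial_sf+Q_sf)(s,a).$$

*Proof.* Consider an edge $E$ joining $a^+=(b,a_{-i})$ and $a^-=(c,a_{-i})$, with $b<c$. Let $g_E(s,\xi)$ be the function in (2) for $\Delta_E=v_i(a^+)-v_i(a^-)$. Since $g_E-\xi/s$ vanishes at $\xi=0$ and $\xi=s$, it equals $\xi(s-\xi)k_E(s,\xi)$ for a smooth $k_E$. Define
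$$F_0=\sum_af(s,a)\prod_j\frac{x_j(a_j)}s+\sum_E\big(f(s,a^+)-f(s,a^-)\big)\,k_E(s,x_i(b))\,x_i(b)\,x_i(c)\prod_{j\ne i}\frac{x_j(a_j)}s .$$
On the segment from $se_{a^-}$ to $se_{a^+}$, the terms of all other edges vanish, and
$$F_0=f(s,a^-)+\big(f(s,a^+)-f(s,a^-)\big)\,g_E(s,x_i(b)).\tag{6}$$
The direction $D_{ibc}$ is tangent to this segment, so $D_{ibc}^2F_0+\Delta_ED_{ibc}F_0=0$ there.

For $x\in\mathcal X_s$ and a triple $(i,b,c)$, put
$$d=\sum_{k\ne b,c}x_i(k)+\sum_{j\ne i}\big(s-\max_kx_j(k)\big).$$
If $d\le s/3$, then $x$ is within $\ell_1$-distance $2d$ of such a segment, and its slope $\Delta_E$ is the only admissible one. By smoothness, $D_{ibc}^2F_0+\Delta D_{ibc}F_0\le Cd$. If $d>s/3$, the same inequality holds by boundedness.

Now take the penalty
$$W=\sum_i\sum_{b<c<k}\phi(x_i(b))\phi(x_i(c))\phi(x_i(k))+\sum_{i<j}\Phi_i\Phi_j .$$
By (5),
$$\partial_{ib}\partial_{ic}W=\phi'(x_i(b))\,\phi'(x_i(c))\Big[\sum_{k\ne b,c}\phi(x_i(k))+\sum_{j\ne i}\Phi_j\Big]\ge d/C .$$
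By (4), $F=F_0+C'W$ is a supersolution for a large enough constant $C'$.

At a vertex, every product in $W$ has at least two zero factors, so $W$ and its gradient vanish. Finally, the direction in $(s,x)$ that defines $\dot F$ decomposes as
$$(1,e_a)+\sum_i\frac1{K_i}\sum_{b\ne a_i}(0,\,e_{ib}-e_{ia_i}).$$
The first part contributes $\partial_sf(s,a)$. By (2) and (6), the others contribute $Q_sf(s,a)$. ∎

### B.3 Proof of Theorem 1

Fix $0<s<s'$ and $\varphi:\mathcal A\to\mathbb R$. Let $f$ solve the linear equation $\partial_rf+Q_rf=0$ on $(0,\infty)$ with $f(s',\cdot)=\varphi$. Then $f(s,\cdot)=P_{s,s'}\varphi$. Take $F$ from Lemma 6 with $I=[s/2,2s']$. Whenever $s_t\in I$,
$$|\dot F(s_t,x_t)|+|F(s_t,x_t)-f(s_t,\ell_t)|\le C\rho_t .$$
Lemmas 4 and 5 then give, uniformly over $B\in\mathcal F_{T(s)}$,
$$\mathbb E\big[\mathbf 1_B\big(\varphi(\ell_{T(s')})-(P_{s,s'}\varphi)(\ell_{T(s)})\big)\big]\le C\omega .$$
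The same bound holds for $-\varphi$, so the expectation tends to zero.

Choose $s^0\in(0,s^1)$. Applying this estimate successively to indicator functions yields
$$\mathbb P\big(\ell_{T(s^k)}=a^k\text{ for }0\le k\le m\big)=\mathbb P(\ell_{T(s^0)}=a^0)\prod_{k=1}^mP_{s^{k-1},s^k}(a^{k-1},a^k)+o(1).$$
Sum over $a^0$, let $\varepsilon\to0$, and then let $s^0\downarrow0$. By Proposition 1, every row of $P_{s^0,s^1}$ tends to $\mu_{s^1}$. This proves the theorem for the leaders, and Lemma 5 transfers it to the sampled actions. ∎

## Appendix C Proofs of Section 5

### C.1 Proof of Lemma 3

**Step 1: One player.** Fix a player and a round, and drop their indices. Let $r$ be the factor by which the update multiplies the odds of the current leader, so that $y_{t+1}\ge ry_t$. The log-odds of each action are $2$-Lipschitz in the logits for the $\ell_\infty$ norm. Hence
$$|\ln r|\le2\eta\|e_A-\pi\|_\infty,\qquad\mathbb E_t|\ln r|\le Cq,\qquad|\ln(y_{t+1}/y_t)|\le2\eta.\tag{7}$$

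Write $p=1-q$ and $\beta=\eta R$. For non-leaders $c$, let $m_c=\pi(c)/q$ and $\tilde m_c=m_ce^{-\beta\pi(c)}/Z$, where $Z$ normalizes $\tilde m$. Direct calculation gives
$$r=\frac{e^{-\beta p}}Z\times\begin{cases}e^\beta&\text{if the leader is sampled},\\ \big(1+\tilde m_c(e^\beta-1)\big)^{-1}&\text{if }c\text{ is sampled}.\end{cases}$$
In the first case $r\le1+Cq$, and in the second case $r\le1$.

Replacing $R$ by $N$ changes $y\,\mathbb E_t[r-1]$ and $y\,\mathbb E_t\ln r$ by $O(\varepsilon)$, by the same Lipschitz bound and $yq\le1$. We make this replacement and condition on $\beta$, which is now independent of the action.

Let $\xi=p-\sum_c\tilde m_c\pi(c)\in[0,1]$. Since $1/Z=\sum_c\tilde m_ce^{\beta\pi(c)}$, Jensen's inequality gives $e^{-\beta p}/Z\ge e^{-\beta\xi}$. We also have $(1+x)^{-1}=1-x+x^2/(1+x)$ and $\sum_c\pi(c)\tilde m_c^2\ge q/C$. Therefore
$$\mathbb E_t[r\mid\beta]\ge e^{-\beta\xi}\big[1+\xi(e^\beta-1)+\beta^2q/C\big]\ge1+\beta^2q/C,\tag{8}$$
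where the last step uses the convexity of the exponential. As $yq\ge1/K$ and $\mathbb E\beta^2>0$, it follows that, for the true rewards,
$$\mathbb E_ty_{t+1}\ge y_t+1/C.\tag{9}$$

We need sharper estimates for small $q$. Let $J(\beta)=\beta-1+e^{-\beta}$. Expanding the formula for $r$ in $q$ gives
$$y\,\mathbb E_t[r-1\mid\beta]=\sum_cm_c\Big[\beta(1+m_c)-1+\frac{e^{-\beta}}{1+m_c(e^\beta-1)}\Big]+O(q),$$
$$y\,\mathbb E_t[\ln r\mid\beta]=-\sum_cm_c\big[\ln(1+m_c(e^\beta-1))-\beta m_c\big]+O(q).$$
The first bracket is at least $J(\beta)$, because its fraction is at least $e^{-\beta}-\beta m_c$. The second bracket vanishes at $\beta=0$, and its derivative in $\beta$ is
$$\frac{m_c(1-m_c)e^\beta}{1-m_c+m_ce^\beta}\,J'(\beta).$$
This fraction is continuous and strictly below one on the compact set $m_c\in[0,1]$, $\beta\in[0,\eta]$. So the second bracket is at most $(1-1/C)J(\beta)$.

Now normalize by setting $\hat y_i=y_i/\mathbb EJ(\eta_iN_i)$. For the true rewards and $\lambda\in(\frac12,1)$, define
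$$\alpha_i=\hat y_i\,\mathbb E_t[r_i^\lambda-1],\qquad\alpha_i'=\hat y_i\,\mathbb E_t\ln r_i^\lambda .$$
By (7), both are bounded and differ by $O(1-\lambda)$ from their values at $\lambda=1$. Using (8) and the two expansions, we can fix constants $c_0\in(0,\frac12)$, $\lambda<1$ and $y_0$ such that, for all players,
$$\alpha_i\ge c_0\ \text{ always},\qquad\alpha_i\ge1-c_0\ \text{ and }\ \alpha'_i\ge-1+3c_0\ \text{ if }\hat y_i\ge y_0.\tag{10}$$

**Step 2: Two players.** Fix two players and let $Y=\hat y_i^\lambda+\hat y_j^\lambda$. We claim that, for some constant $\gamma_0>0$,
$$\mathbb E_tY_{t+1}^{-\gamma_0}\le Y_t^{-\gamma_0}\qquad\text{whenever }Y_t\ge C.\tag{11}$$

Label the players so that $\hat y_i\ge\hat y_j$ at round $t$. For $k\in\{i,j\}$, put
$$\theta_k=\hat y_k^\lambda/Y,\qquad d_k=\theta_k/\hat y_k,\qquad\xi_k=r_k^\lambda-1.$$
Then $d_i\le d_j\le C/Y$ and $\theta_kq_k\le Cd_j$. Moreover,
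$$\ln(Y_{t+1}/Y_t)\ge\Xi:=\ln(1+\theta_i\xi_i+\theta_j\xi_j)=\sum_k\ln(1+\theta_k\xi_k)+O(\theta_i\theta_j|\xi_i\xi_j|).$$
By (7) and the independence of the actions, the error has expectation $O(d_j^2)$.

For $\theta\in[0,1]$ and $\xi>-1$, we have
$$\ln(1+\theta\xi)\ge\theta\xi+\theta^2\big(\ln(1+\xi)-\xi\big)-\theta^2\xi_+^2/2 .$$
For $\xi\le0$, this follows by comparing power series. For $\xi>0$, it follows from $x-x^2/2\le\ln(1+x)\le x$. Since $(\xi_k)_+\le Cq_k$, we obtain
$$\mathbb E_t\Xi\ge d_iG_i+d_jG_j-Cd_j^2,\qquad G_k=(1-\theta_k)\alpha_k+\theta_k\alpha_k'.$$

- If $\hat y_j\ge y_0$, then (10) gives $G_i+G_j\ge2c_0$. It also gives $G_j\ge c_0$, because $\theta_j\le\frac12$. Hence $d_iG_i+d_jG_j=d_i(G_i+G_j)+(d_j-d_i)G_j\ge c_0d_j$.
- If $\hat y_j<y_0$, then $\theta_j$ and $d_i/d_j$ tend to zero uniformly as $Y\to\infty$. Hence $d_iG_i+d_jG_j\ge(c_0-o(1))d_j$.

Thus $\mathbb E_t\Xi\ge c_0d_j/2$ for large $Y$. By (7), $|\Xi|\le C$ and $\mathbb E_t\Xi^2\le Cd_j$. It follows that $\mathbb E_te^{-\gamma_0\Xi}\le1$ for a small constant $\gamma_0$, which proves (11).

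**Step 3: Union bound.** Let $T_m=2^mT(s)$ for $m\ge0$. By (7), (9) and optional stopping, the first round with $y_{i,t}\ge T_m^{1-\delta/2}$ has expectation at most $CT_m^{1-\delta/2}$. It thus exceeds $T_m$ with probability at most $CT_m^{-\delta/2}$.

After that round, by (11) and the maximal inequality, $\max(y_{i,t},y_{j,t})$ ever falls below $T_{m+1}^{1-\delta}$ with probability at most $CT_m^{-\gamma_0\lambda\delta/2}$. Outside these two events, players $i$ and $j$ are never both uncommitted during $[T_m,T_{m+1}]$.

If $h_t>\delta s_t$ somewhere in this interval, then $C_0\Gamma_{T_{m+1}}>T_m^\delta$. By Lemma 2, this has probability at most $C\varepsilon^{-2}T_m^{C\varepsilon-\delta}$. Since $T(s)\ge e^{s/\varepsilon}$, the sum of all these bounds over $m$ and over pairs of players tends to zero. ∎

### C.2 Proof of Theorem 2

Fix a sink $S$ and $s\ge4K$, and write $T=T(s)$. In this proof, the constants $C$ do not depend on $s$. Set
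$$\gamma=\frac{\Delta_{\min}}4,\qquad\delta=\frac{\gamma}{2K^2(\gamma+2\Lambda)},\qquad\xi_{i,t}(b)=x_{i,t}(b)-K\delta s_t .$$
Note that $K\delta\le1/(2K)$. By Part 1 of Lemma 2, in a regular round,
$$\xi_{i,t}(b)\le0\quad\text{for every non-leader }b\text{ of a committed player }i.\tag{12}$$

Call $(i,b)$ an *exit* at round $t$ if $(b,\ell_{-i,t})\notin S$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and let
$$\psi_{i,t}(b)=e^{\gamma\varepsilon z_{i,t}(b)}\,\chi(\xi_{i,t}(b)).$$
If round $t$ is regular, let $\Psi_t$ be the sum of $\psi_{i,t}(b)$ over its exits. Otherwise, let $\Psi_t=0$.

Let $\tau$ be the first round $t\ge T$ that is irregular or has an exit with $\varepsilon z_{i,t}(b)\ge-1$. For $T\le t<\tau$, every exit has probability at most $e^{-1/\varepsilon}$. Also $\ell_t\in S$, because leaders have nonnegative logits.

**Claim I.** *For $T\le t<\tau$, $\Psi_{t+1}$ is at most the sum of $\psi_{i,t+1}(b)$ over the exits of round $t$.*

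We may assume that round $t+1$ is regular and that some player $j$ changes leader. Then $y_{j,t+1}\le e^{2\eta_j}$, so $j$ is uncommitted. All other players are therefore committed at round $t+1$ and have kept their leaders. In particular, the exits of $j$ are unchanged.

The new leader of $j$ had a logit of at least $-\eta_j$ at round $t$, so it was not an exit. Hence $\ell_{t+1}\in S$. The exits of the other players are then non-leaders, and they contribute zero by (12).

**Claim II.** *For $T\le t<\tau$ and each exit $(i,b)$ of round $t$,*
$$\mathbb E_t\psi_{i,t+1}(b)-\psi_{i,t}(b)\le\begin{cases}-\varepsilon^2\pi_{i,t}(b)^2/C&\text{if }\xi_{i,t}(b)\ge2,\\ Ce^{\gamma\varepsilon z_{i,t}(b)}\big(\varepsilon^2w_{i,t}(b)+s_{t+1}-s_t\big)&\text{if }\xi_{i,t}(b)<2.\end{cases}$$

The second case follows from Lemma 1, because the relevant derivatives are $O(e^{\gamma\varepsilon z_{i,t}(b)})$.

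In the first case, the cutoff equals one at both rounds. By (12), player $i$ is uncommitted, so all her opponents are committed. If $(i,c)$ is not an exit, then $(c,\ell_{-i,t})\in S$ while $(b,\ell_{-i,t})\notin S$. No arc leaves $S$, so $\Delta_{ibc,t}\le-\Delta_{\min}+o(1)$ as $\varepsilon\to0$, uniformly in $t\ge T$. The exits have total probability $o(1)$, and therefore
$$\sum_c\pi_{i,t}(c)\,\Delta_{ibc,t}\le-2\gamma.$$
By Lemma 1, the drift is at most $-\varepsilon^2\pi_{i,t}(b)e^{\gamma\varepsilon z_{i,t}(b)}/C$. Finally, $e^{\gamma\varepsilon z_{i,t}(b)}\ge e^{z_{i,t}(b)}\ge\pi_{i,t}(b)$, since the logit is negative.

**Claim III.** *The second-case bounds, summed over $T\le t<\tau$, have expectation at most $Ce^{-\gamma s/(2K)}$.*

Fix $(i,b)$ and an integer $m\ge\lfloor s\rfloor$, and consider the rounds $T\le t<\tau$ with $m\le s_t<m+1$. Let $U_t=e^{-\Lambda\varepsilon z_{i,t}(b)}$. Regularity gives $U_{t+1}\le CU_t\le Ce^{\Lambda(1/K_i+\delta)m}$. Telescoping Part 2 of Lemma 2 over these rounds yields
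$$\mathbb E\sum_t\varepsilon^2w_{i,t}(b)U_t\le Ce^{\Lambda(1/K_i+\delta)m}.$$
When $\xi_{i,t}(b)<2$, we have $\varepsilon z_{i,t}(b)\le2-(1/K_i-K\delta)m$. Hence
$$e^{\gamma\varepsilon z_{i,t}(b)}\le Ce^{-(\gamma+\Lambda)(1/K_i-K\delta)m}\,U_t\qquad\text{and}\qquad e^{\gamma\varepsilon z_{i,t}(b)}\le Ce^{-\gamma m/(2K)}.$$
Apply the first bound to the terms with $w_{i,t}(b)$ and the second to the terms with $s_{t+1}-s_t$. By the choice of $\delta$, each sum has expectation at most $Ce^{-\gamma m/(2K)}$. Summing over $m$ and $(i,b)$ proves the claim.

**Combining the claims.** Let $B=\{\ell_T\in S,\ \rho_T\le K\delta s\}$. By Theorem 1 and Lemma 5, $\mathbb P(B)\to\mu_s(S)$. On $B$, we have $\Psi_T=0$. The three claims and Fatou's lemma give
$$\mathbb E\Big[\mathbf 1_B\Big(\Psi_\tau\mathbf 1\{\tau<\infty\}+\frac{\varepsilon^2}C\sum_{T\le t<\tau}\ \sum_{\text{exits with }\xi_{i,t}(b)\ge2}\pi_{i,t}(b)^2\Big)\Big]\le Ce^{-\gamma s/(2K)}.\tag{13}$$

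If $\tau$ is a finite regular round, some exit has $\varepsilon z\ge-1$. For this exit, $\xi\ge s/(2K)-1\ge1$, so $\Psi_\tau\ge e^{-\gamma}$. By (13) and Lemma 3,
$$\mathbb P(B,\ \tau<\infty)\le Ce^{-\gamma s/(2K)}+o(1).$$

On $B\cap\{\tau=\infty\}$, the double sum in (13) is almost surely finite. Exits with $\xi<2$ have probability at most $e^{2/\varepsilon}t^{-1/(2K)}$. Thus the total probability of the exits tends to zero as $t\to\infty$. Since all rounds from $T$ on are regular,
$$1-\pi_t(S)\le\sum_{\text{exits}}\pi_{i,t}(b)+\sum_{i<j}q_{i,t}q_{j,t}\longrightarrow0 .$$

We have shown that
$$\liminf_{\varepsilon\to0}\mathbb P\big(\pi_t(S)\to1\big)\ge\mu_s(S)-Ce^{-\gamma s/(2K)}.$$
Letting $s\to\infty$ gives the lower bound $\mu_\infty(S)$. The events $\{\pi_t(S)\to1\}$ are disjoint for different sinks, and these lower bounds sum to one by Proposition 1. Each probability therefore converges to $\mu_\infty(S)$. ∎
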